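# Global Convergence of the Gauss Quadrature Method for Absolute Value Equations Is Undecidable beyond Its Optimal Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss quadrature method for the absolute value equation $Ax-|x|=b$ combines a generalized Newton predictor with a quadrature corrector. It is known to converge from every starting point when $\|A^{-1}\|<1/7$. For a fixed Gauss rule with any number of nodes, let $s_*$ be the largest constant that can replace $1/7$ in all dimensions. We show that $1/3\le s_*\le 1/\sqrt3$, so adding nodes cannot bring the bound close to 1. Our main result is that, for every $s\in(s_*,1)$, no algorithm decides for algebraic data with $\|A^{-1}\|<s$ whether the method, run in exact arithmetic, converges from every starting point. The exact value of $s_*$ is not determined.

**Keywords:** Gauss quadrature method; absolute value equation; global convergence; undecidability; closing lemma

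**MSC:** 65H10; 03D35; 90C33

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise. It has a unique solution when $\|A^{-1}\|<1$ [1]. Mangasarian [2] proved global convergence of the generalized Newton method for $\|A^{-1}\|<1/4$. This bound was raised to $1/3$ by Griewank et al. [3] and Bello Cruz et al. [4], and cycles were constructed in [3] for $A^{-1}$ equal to slightly more than one half of a cyclic shift. Guo [5] discussed finite termination. Correctors based on Simpson's rule and on an open Newton–Cotes rule were introduced in [6,7]. Shi, Iqbal, Riaz and Arif [8] used the two-point Gauss rule, obtained global convergence for $\|A^{-1}\|<1/7$, and proposed the three-point rule for further study. We know of no published limit on how far their condition can be weakened.

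For the generalized Newton method with $\|A^{-1}\|<1$, global convergence can be decided by following $3^n$ sign patterns. The corrector, however, retains real-valued information from one step to the next, and we use this to embed the following problem. Let $\operatorname{sat}(v)=\frac12(|v+\mathbf 1|-|v-\mathbf 1|)$. A square matrix $W$ is *mortal* if every real orbit of $v\mapsto\operatorname{sat}(Wv)$ reaches $0$. Blondel, Bournez, Koiran and Tsitsiklis [9] proved that **mortality of a rational matrix is undecidable**. Löfberg [10] recently used the related stability problem to prove undecidability in model predictive control.

Throughout, $\|\cdot\|$ is the two-norm, $\mathbf 1$ is the vector of ones, and $D(x)=\operatorname{diag}(\operatorname{sign}(x))$ with $\operatorname{sign}(0)=0$, as in [8].

Let $s_*$ be the optimal dimension-free bound on $\|A^{-1}\|$ for a given Gauss rule. Theorem 1 shows that global convergence is undecidable on the class $\|A^{-1}\|<s$ as soon as $s_*<s<1$. For the method of [8], the data can be taken in $\mathbb Q(\sqrt3)$. Theorem 2 shows that $1/3\le s_*\le1/\sqrt3$ for every number of nodes. The lower estimate follows from the standard Newton argument [3,4], while the upper estimate is new.

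## 2. Gauss Quadrature Method

Fix nodes $0<t_1<\dots<t_m<1$ and positive weights $w_j$ with sum 1. Every Gauss–Legendre rule on $[0,1]$ has this form. The method of [8] has $t_{1,2}=\frac12\mp\frac1{2\sqrt3}$ and $w_1=w_2=\frac12$. Let $K$ be the field generated by the nodes and weights. In statements about algorithms, we assume that they are algebraic, as they are for Gauss rules. Put

$$Q(x,\eta)=\sum_{j=1}^m w_jD\big(x+t_j(\eta-x)\big).$$

> **Algorithm 1: Gauss Quadrature Method (GQM)**
> 1. Choose $x^0\in\mathbb R^n$ and set $k=0$.
> 2. Compute the predictor $\eta^k=(A-D(x^k))^{-1}b$.
> 3. Compute $x^{k+1}=x^k-(A-Q(x^k,\eta^k))^{-1}(Ax^k-|x^k|-b)$.
> 4. Increase $k$ by one and return to Step 2.

An equation is *globally convergent* if the iterates converge for every real starting point. Define

$$s_*=\sup\{s\in(0,1]:\text{ every AVE with }\|A^{-1}\|<s\text{ is globally convergent}\}.$$

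With $S=A^{-1}$ and $c=Sb$, Equation (1) becomes $x=S|x|+c$, which we call the system $(S,c)$. A step from $x$ to $x^+$ reads

$$\begin{aligned}\eta&=Su+c,& u&=D(x)\eta,\\ x^+&=Su^++c,& u^+&=|x|+Q(x,\eta)(x^+-x).\end{aligned} \tag{2}$$

This is well defined whenever $\|S\|<1$, even for singular $S$. We call the points $x+t_j(\eta-x)$ the *nodes* of the step. The nodes and $x$ itself are its *samples*.

We also apply the method to maps

$$F(Z)=c+\sum_i v_i|a_i^TZ+d_i|,\qquad F'(Z):=\sum_i\operatorname{sign}(a_i^TZ+d_i)\,v_ia_i^T.$$

All derivatives below are understood in this term-by-term sense. The predictor $Y$ and the next iterate $Z^+$ are defined by

$$\begin{aligned}Y&=F(Z)+F'(Z)(Y-Z),\\ Z^+&=F(Z)+\sum_jw_jF'\big(Z+t_j(Y-Z)\big)(Z^+-Z).\end{aligned} \tag{3}$$

For $F(x)=S|x|+c$, this is (2). The *weight* of a sum $\sum_i v_i|a_i^TZ+d_i|$ is $\sum_i\|v_i\|\,\|(a_i,d_i)\|$.

## 3. Analysis of Convergence

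We first find a globally convergent system that almost has a cycle. We then add terms of small weight that close this cycle for as long as a saturated linear system stays away from zero. Auxiliary coordinates ensure that no other orbit can avoid convergence.

**Lemma 1.** *Let $\|S\|\le s<1$, and let $\zeta$ solve $(S,c)$. Let $\mu$ be the least nonzero $|\zeta_i|$, with $\mu=\infty$ if $\zeta=0$. For every $x$:*

*(a) $\|u\|,\|u^+\|\le\Gamma\|c\|$, where $\Gamma=3(1-t_m)^{-1}(1-s)^{-2}$;*

*(b) $\|\eta-x\|,\|x^+-x\|\ge\frac12(1-s)\|x-\zeta\|$;*

*(c) if $\|x-\zeta\|<\mu$, then $x^+=\zeta$;*

*(d) $\|x^+-\zeta\|\le\frac{2s}{1-s}\|x-\zeta\|$.*

**Proof.** (a) We have $\|u\|\le\|\eta\|\le\|c\|/(1-s)$. If component $i$ of $|x|-Qx$ is nonzero, then its sign at some node differs from that of $x_i$. This forces $|x_i|\le|\eta_i|/(1-t_m)$. Hence $\||x|-Qx\|\le2\|\eta\|/(1-t_m)$. Now use $u^+=Q(Su^++c)+|x|-Qx$.

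(b) The residual $x-S|x|-c$ has norm at least $(1-s)\|x-\zeta\|$. It equals both $(I-SD(x))(x-\eta)$ and $(I-SQ)(x-x^+)$.

(c) As for Newton's method [5], $D(x)\zeta=|\zeta|$ gives $\eta=\zeta$. Every node then has the signs of $x$, so $Q=D(x)$ and $x^+=\eta$.

(d) Use $(I-SQ)(x^+-\zeta)=S\big(|x|-|\zeta|-Q(x-\zeta)\big)$. ∎

Thus $s_*\ge1/3$. Moreover, a convergent orbit reaches $\zeta$ in finitely many steps, and any other orbit stays at distance at least $\mu$ from $\zeta$.

A *pseudo-cycle* of $(S,c)$ is a family $(x^k,\eta^k)_{k\in\mathbb Z_N}$, with $N\ge3$, such that

$$\ell=\min_k\min\{\|\eta^k-x^k\|,\|x^{k+1}-x^k\|\}>0.$$

Its *defects* are

$$\begin{aligned}r_k&=\eta^k-SD(x^k)\eta^k-c,\\ r_k'&=x^{k+1}-S\big(|x^k|+Q(x^k,\eta^k)(x^{k+1}-x^k)\big)-c.\end{aligned}$$

If $R$ is the largest norm of its points, its *cost* is $(1+R)\ell^{-1}\sum_k(\|r_k\|+\|r_k'\|)$.

**Lemma 2.** *Let $s_*<s<1$. There is $s_0<s$ such that, for every $\varepsilon>0$, some globally convergent rational system $(S,c)$ with $\|S\|\le s_0$ has a pseudo-cycle over $K$ of cost less than $\varepsilon$.*

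**Proof.** Take a system with norm less than $s$ that is not globally convergent. Its solution $\zeta$ is nonzero by Lemma 1(c). The method commutes with positive diagonal changes of variables. After such a change close to the identity, we may therefore assume that $\zeta$ is rational.

Fix this $\zeta$ and put $c(S)=\zeta-S|\zeta|$. Call $S$ *bad* if $\|S\|<s$ and $(S,c(S))$ is not globally convergent. Let $s_0$ be the infimum of the norms of bad matrices. Then $1/3\le s_0<s$.

Lemma 1 gives constants $R_1,\ell_1>0$ that are common to all nonconvergent orbits of all bad matrices. From the first iterate on, the vectors $x,\eta,u,u^+$ have norm at most $R_1$, and both lengths in Lemma 1(b) are at least $\ell_1$.

Let $0<\theta<\ell_1/2$. Choose $N_0$ such that any $N_0$ points in the ball of radius $R_1$ include two at distance less than $\theta$. Choose a bad $S_1$ with $\|S_1\|<s_0+\theta/N_0$. Then choose a rational $S$ with $\|S\|<s_0$ and $\|S-S_1\|<2\theta/N_0$. The system $(S,c(S))$ is globally convergent.

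On a nonconvergent orbit of $S_1$, two of $x^3,x^6,\dots,x^{3N_0}$, say $x^i$ and $x^{i+N}$, are within $\theta$ of each other. The pairs with indices $i,\dots,i+N-1$ form a pseudo-cycle with $\ell\ge\ell_1/2$. For $S_1$, it has at most one nonzero defect, of norm at most $2\theta$. Passing to $S$ changes each of the at most $6N_0$ defects by at most $2\theta(R_1+\theta+\|\zeta\|)/N_0$. Hence the cost is $O(\theta)$, with a constant independent of $\theta$.

Finally, the matrices $D$ and $Q$ depend only on the position of each scalar pair $(x_i^k,\eta_i^k)$ relative to the lines $(1-t)x+t\eta=0$, for $t\in\{0,t_1,\dots,t_m\}$. Points of $K^2$ are dense in every cell of this arrangement, including its rays and its vertex. Moving the pairs slightly within their cells gives a pseudo-cycle over $K$ with nearly the same cost. ∎

The next lemma converts a perturbed map back into an AVE. Its first step, which introduces one variable for each absolute value, is the idea behind the abs-normal form [3].

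**Lemma 3.** *Let $0\le s_0<s<1$. There is $\omega>0$ with the following property. Suppose that $F(Z)=S|Z|+c+E(Z)$, where $\|S\|\le s_0$ and $E$ has weight at most $\omega$.*

*(a) Iteration (3) is well defined. All predictors, and all iterates except the starting point, have norm at most $R_0=\|c\|+\Gamma(2\|c\|+1)$.*

*(b) There is an AVE with $\|A^{-1}\|<s$ that is globally convergent if and only if $F$ is. For data over $K$, it has entries in $K$ and is computable from $F$.*

**Proof.** Choose $\omega\le1/2$ with $(1+2\omega)(s_0^2+2\omega)<s^2$. Discard zero terms of $E$. Rescale each remaining term, by a positive rational factor and its reciprocal, so that both $\|v_i\|^2$ and $\|(a_i,d_i)\|^2$ are at most $2\|v_i\|\|(a_i,d_i)\|$. Then

$$F(Z)=c+B|GZ+d|,\qquad B=(S\ \ B_1),\qquad G=\begin{pmatrix}I\\G_1\end{pmatrix},$$

where $\|B_1\|^2,\|G_1\|^2,\|d\|^2\le2\omega$. Thus $\|B\|\|G\|<s$, and (3) is well defined.

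Put $M=GB$ and $\tilde c=Gc+d$. The injective substitution $X=GZ+d$ turns (3) into iteration (2) for $(M,\tilde c)$. Every orbit of $(M,\tilde c)$ lies in the image of this substitution after one step. Since $Y=c+Bu$ and $Z^+=c+Bu^+$, Lemma 1(a) proves (a).

To obtain an invertible matrix, set

$$\hat M=\begin{pmatrix}M-\varepsilon^2I&\varepsilon I\\ \varepsilon I&0\end{pmatrix},\qquad \hat c=\begin{pmatrix}\tilde c-\varepsilon\mathbf 1\\ \mathbf 1\end{pmatrix}.$$

Choose a rational $\varepsilon>0$ with $\|\hat M\|<s$ and $\varepsilon\Gamma\|\hat c\|<1$. In either stage of (2), the second block of the result is $\varepsilon u_1+\mathbf 1$, where $u_1$ is the first block of $u$ or $u^+$. By Lemma 1(a), it is positive.

In a step starting with a positive second block, the absolute value therefore acts as the identity on that block. Eliminating it leaves exactly (2) for $(M,\tilde c)$. If the first block converges, it is eventually constant, and then so is the second. Hence $A=\hat M^{-1}$ and $b=A\hat c$ prove (b). ∎

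Given a pseudo-cycle, we append $2N$ coordinates $\alpha_k,\beta_k$, called *tags*. Put $n'=n+2N$, $\bar S=S\oplus0$ and $\bar c=(c,0)$. Fix $\tau>0$ and let $\rho=(1-t_m)\tau/3$.

Let $\bar z^k$ be $x^k$ with $\alpha_k=\tau$ and all other tags zero. Let $\bar y^k$ be $\eta^k$ with $\beta_k=\tau$ and all other tags zero. These points form a pseudo-cycle of $(\bar S,\bar c)$, whose cost tends to the original cost as $\tau\to0$.

For each *phase* $k\in\mathbb Z_N$, define two points, called *triggers*, and assign an output tag to each:

| Trigger | Nonzero tags | Output tag |
|---|---|---|
| $P_k=\bar z^k$ | $\alpha_k$ | $\beta_k$ |
| $C_k=\bar z^k+t_1(\bar y^k-\bar z^k)$ | $\alpha_k,\ \beta_k$ | $\alpha_{k+1}$ |

Call a triple $(z,y,z^+)$ in $\mathbb R^{n'}$ *$\delta$-admissible* if the following hold for every trigger $T$:

- the output tag of $T$ has modulus at most $\delta$ at $y$, unless $\|z-T\|\le\delta$;
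- the output tag of $T$ has modulus at most $\delta$ at $z^+$, unless a node $z+t_j(y-z)$ is within $\delta$ of $T$.

**Lemma 4.** *For every $R_0$ there is $\delta>0$ such that any four $\delta$-admissible triples $(z_i,y_i,z_{i+1})$, $0\le i\le3$, with all points of norm at most $R_0$, satisfy one of the following:*

*(A) All tags of $z_3,y_3,z_4$ have modulus less than $\rho$.*

*(B) For some $k$, we have $\|z_1-\bar z^k\|<\rho$ and $\|y_1-\bar y^k\|<\rho$, and all tags of $z_2$ other than $\alpha_{k+1}$ have modulus less than $\rho$.*

**Proof.** Both conclusions are open conditions, and limits of $\delta$-admissible triples as $\delta\to0$ are $0$-admissible. By compactness, it suffices to treat $\delta=0$. The triggers are distinct, so each $y_i$ then has at most one nonzero tag.

We claim that the nodes of a triple include at most one trigger. A tag that vanishes at one node but not at another is nonzero at both $z_i$ and $y_i$, since the nodes are interior. Triggers of different phases would thus give $y_i$ two nonzero tags. The pair $P_k,C_k$ would give $\beta_k\ne0$ at both $z_i$ and $y_i$. But $\beta_k(y_i)\neq0$ forces $z_i=P_k$, where $\beta_k=0$. This proves the claim.

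Consequently, for $i\ge1$, the point $z_i$ has at most one nonzero tag and is not any $C_k$. So $y_i$ has no nonzero $\alpha$-tag, and $\beta_k(y_i)\ne0$ implies $z_i=P_k$.

Suppose that $z_2$ has no nonzero $\alpha$-tag. Then no sample of $(z_2,y_2)$ is a trigger. All tags of $z_3$ vanish, and hence so do those of $y_3$ and $z_4$. This gives (A).

Otherwise, $\alpha_{k+1}(z_2)\ne0$ for some $k$, so $z_1+t_j(y_1-z_1)=C_k$ for some $j$. It follows in turn that

$$\alpha_k(z_1)\ne0,\qquad \beta_k(z_1)=0,\qquad \beta_k(y_1)\ne0,\qquad z_1=\bar z^k.$$

Comparing the coordinate $\alpha_k$ gives $t_j=t_1$. Hence $y_1=\bar y^k$, and (B) holds. ∎

**Lemma 5.** *Let $0\le s_0<s<1$. There is $\varepsilon_0>0$ with the following property. Suppose that $\|S\|\le s_0$ and that $(S,c)$ has a pseudo-cycle of cost less than $\varepsilon_0$. Then each rational square matrix $W$ can be assigned an AVE with $\|A^{-1}\|<s$ such that:*

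*(a) if $W$ is not mortal, the AVE is not globally convergent;*

*(b) if $W$ is mortal and $(S,c)$ is globally convergent, the AVE is globally convergent.*

*If the system and the pseudo-cycle are over $K$, the AVE is over $K$ and is computable from $W$.*

**Proof.** Take $\omega$ and $R_0$ from Lemma 3, and let $\varepsilon_0=w_1\omega/48$. Choose a rational $\tau>0$ for which the tagged pseudo-cycle still has cost less than $\varepsilon_0$. From now on, defects, $R$ and $\ell$ refer to the tagged pseudo-cycle. Take $\delta$ from Lemma 4.

*Step 1: Two switches.* Define

$$\begin{aligned}U(p,q)&=\tfrac34(|p+q|-|p-q|)-\tfrac14(|p+3q|-|p-3q|),\\ V(p,q)&=\tfrac12(|p+q|+|p-q|)-|p|.\end{aligned}$$

Call a switch *null* at a point if its value and both its derivatives vanish there. Direct calculation shows that both switches are null when $q=0$ or $|p|>3|q|$. Also, $|U|\le|q|$, $|U_p|\le2$ and $|U_q|\le3$. At $p=0$,

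$$U=U_q=V_p=0,\qquad U_p=V_q=\operatorname{sign}(q). \tag{4}$$

*Step 2: The simulated system.* For a vector $v$ and scalars $\nu,f$, let

$$\Phi(v,\nu,f)=\Big(\tfrac12\big(|Wv+\nu\mathbf 1|-|Wv-\nu\mathbf 1|\big),\ |\nu|,\ \sum_i|v_i|\Big).$$

This map has the form $\Phi(h)=B_0|G_0h|$ with rational matrices. Fix any $\kappa>0$ and iterate $\kappa\Phi$. After one step, $\nu\ge0$. If $\nu=0$, the next state is zero. If $\nu>0$, the ratio $v/\nu$ follows the map $v\mapsto\operatorname{sat}(Wv)$.

Thus, if $W$ is mortal, $f$ is eventually zero on every orbit. If $W$ is not mortal, there are arbitrarily small initial states for which $f$ always stays positive.

*Step 3: Construction.* The variables are $Z=(z,\chi,h)$. Here $z\in\mathbb R^{n'}$, $\chi$ is a scalar clock, and $h$ consists of $N$ registers $h_k=(v_k,\nu_k,f_k)$.

To the triggers of phase $k$, attach the vectors

$$r_{P_k}=r_k,\quad \Delta_{P_k}=\bar y^k-\bar z^k,\qquad r_{C_k}=r_k',\quad \Delta_{C_k}=w_1(\bar z^{k+1}-\bar z^k).$$

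The only nonzero tag of $r_T$ is the output tag of $T$, and it equals $\tau$.

For each trigger $T$ of phase $k$, choose rational vectors $a_{T,1},\dots,a_{T,L}$, any $n'$ of which are linearly independent, such that each satisfies

$$\|a\|<1,\qquad a^T\Delta_T>\tfrac12\|\Delta_T\|,\qquad a^T(\bar y^k-\bar z^k)\ne0.$$

These inequalities define a nonempty open set, so this is possible for every $L\ge n'$. Put

$$E_T=\frac{r_T}{L}\sum_{l=1}^L\frac{U\big(a_{T,l}^T(z-T),\,f_k\big)}{a_{T,l}^T\Delta_T}.$$

The weight of $E_T$ is at most $16(1+R)\|r_T\|/(w_1\ell)$. The total weight of these terms is therefore less than $\omega/3$, whatever $L$ is.

Choose $L$ large and then a rational $\gamma>0$ small, so that for every $T$:

1. $2\tau\|\Delta_T\|^{-1}(\gamma+10R_0n'/L)\le\delta$;
2. if $\|z-T\|>\delta$, fewer than $n'$ indices $l$ satisfy $|a_{T,l}^T(z-T)|\le3\gamma$;
3. if $T$ has phase $k$, then $|a_{T,l}^T(z-T)|>3\gamma$ for every $l$ and every sample $z\ne T$ of $(\bar z^k,\bar y^k)$.

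Condition 2 can be met by linear independence, and Condition 3 because $a_{T,l}^T(\bar y^k-\bar z^k)\ne0$.

For the clock, let

$$\psi(t)=\frac{|t-\rho|-|t-2\rho|+|\rho|}{2\rho}.$$

This is $0$ for $t<\rho$ and $1$ for $t>2\rho$, with derivative zero in both ranges. Choose rational $\lambda_k$ such that the numbers

$$\lambda_k(t)=(1-t)\lambda_{k-1}+t\lambda_k,\qquad k\in\mathbb Z_N,\quad t\in\{0,t_1,\dots,t_m\},$$

are distinct and nonzero. This is possible because they are distinct nonzero linear forms when $N\ge3$. Scale them so that $\sum_k\lambda_k\psi(\alpha_k)$ has weight at most $\omega/3$. Let $\vartheta$ be the least distance between two of these numbers, or between one of them and $0$. None of these choices depends on $W$.

Let $Z=F(Z)$ be the system

$$\begin{aligned}z&=\bar S|z|+\bar c+\sum_TE_T,\\ \chi&=\sum_k\lambda_k\psi(\alpha_k),\\ h_{k+1}&=-\frac{\kappa}{w_1}B_0\,V\big(\chi-\lambda_k(t_1),\,G_0h_k\big),\qquad k\in\mathbb Z_N,\end{aligned} \tag{5}$$

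where $V$ acts componentwise in its second argument.

Choose a rational $0<\gamma'\le\gamma$ with $3\|G_0\|\gamma'<\vartheta$, and call $h$ *small* if $\|h\|\le\gamma'$. Choose a rational $\kappa>0$ such that $\kappa\|B_0\|\|G_0\|\le1$ and the total weight $\omega_h$ of the register equations satisfies

$$\omega_h\le\omega/3,\qquad \omega_h(1+3R_0)\le\gamma'.$$

These choices are computable from $W$. Lemma 3 applies to $F$, so it suffices to prove (a) and (b) for $F$. By Lemma 3(a), Equation (3) and the last inequality, $h$ is small at every iterate and predictor from the second iterate on.

*Step 4: One tick of the clock.* Suppose that $h$ is small at an iterate, that $\chi=\lambda_{k-1}$ there, and that $\chi=\lambda_k$ at its predictor. All $V$-switches are null at the iterate, so the predictor has $h=0$.

At the nodes, only the switches reading $h_k$ can be non-null, and only at the first node. Hence every register of the next iterate except $h_{k+1}^+$ is zero. At the first node, the arguments of these switches are $0$ and $(1-t_1)G_0h_k$. Equations (3) and (4) give

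$$h_{k+1}^+=-\kappa B_0D(G_0h_k)G_0(h_k^+-h_k)=\kappa\Phi(h_k). \tag{6}$$

*Step 5: Proof of (a).* Consider an iterate with $z=\bar z^k$ and $\chi=\lambda_{k-1}$. Suppose that $h$ is small, $h_k$ is its only nonzero register, and $f_k>0$. We claim that

$$Y=(\bar y^k,\lambda_k,0),\qquad Z^+=(\bar z^{k+1},\lambda_k,h^+),$$

with $h^+$ as in Step 4. Since (3) has a unique solution, it is enough to substitute these values.

At every sample, $\alpha_k\ge3\rho$ and the other $\alpha$-tags vanish. The clock equations therefore hold, and Step 4 gives the register equations.

All $U$-switches of phases other than $k$ are null, since their second argument is zero. By Condition 3, those of $P_k$ are null except at the iterate, and those of $C_k$ are null except at the first node. By (4), $E_{P_k}$ adds exactly $r_k$ to the predictor equation, and $E_{C_k}$ adds exactly $r'_k$ to the corrector equation. Neither contributes to the other stage. By the definition of the defects, the equations for $z$ hold, and the claim follows.

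If $W$ is not mortal, initialize $h_k$ with a small state from Step 2 for which $f$ stays positive. The registers remain small because $\|\kappa\Phi(h)\|\le\|h\|$. Thus $z$ traverses the tagged pseudo-cycle forever, and the iterates do not converge.

*Step 6: Proof of (b).* Take any orbit of $F$ and discard its first two steps. We show first that the $z$-components of each step form a $\delta$-admissible triple.

At a sample farther than $\delta$ from $T$, fewer than $n'$ switches of $E_T$ are non-null, by Condition 2. The gradient of each with respect to $Z$ has norm at most 5. All switch values are at most $\gamma$ in modulus, and the displacements in (3) are at most $2R_0$. Only $E_T$ writes to the output tag of $T$. Condition 1 now bounds this tag by $\delta$, as required.

Apply Lemma 4 to every four consecutive steps.

Suppose that (A) occurs. In the notation of that lemma, $\chi=0$ at both the iterate and the predictor with index 4. All $V$-switches are then null throughout that step, so the next iterate has $h=0$. The switches are null whenever $h=0$, so $h$ remains zero at all later predictors and iterates.

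Suppose instead that (A) never occurs. Then (B) always holds, and every sufficiently late step is within $\rho$ of a pair $(\bar z^k,\bar y^k)$. The last clause of (B), together with $\tau>2\rho$, shows that $k$ advances by one at each step. At every sample of phase $k$, we have $\alpha_k>2\rho$, while the other $\alpha$-tags have modulus less than $\rho$. Hence the clock equals $\lambda_k$ *exactly* at the predictor and at the next iterate. Step 4 thus applies to every sufficiently late step, and the active register follows $\kappa\Phi$. Since $W$ is mortal, its coordinate $f$ is eventually zero.

In both cases, all $f_k$ eventually vanish at every sample, so all $U$-switches are null. From then on, $z$ follows the method for $(\bar S,\bar c)$ and reaches $(\zeta,0)$ in finitely many steps. The tags then vanish, so $\chi$ and $h$ become zero as in case (A). The orbit converges. ∎

**Theorem 1.** *Fix a quadrature rule as in Section 2, with algebraic nodes and weights, and let $0<s<1$.*

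*(a) If $s\le s_*$, every AVE with $\|A^{-1}\|<s$ is globally convergent.*

*(b) If $s>s_*$, no algorithm decides, given $n$, $A\in K^{n\times n}$ with $\|A^{-1}\|<s$, and $b\in K^n$, whether the GQM converges from every starting point.*

**Proof.** Part (a) is the definition of $s_*$. For (b), take $s_0$ from Lemma 2 and $\varepsilon_0$ from Lemma 5. Lemma 2 supplies a globally convergent system with a pseudo-cycle of cost less than $\varepsilon_0$, both over $K$. Fix them once and for all.

Lemma 5 then computes, from any rational $W$, an AVE over $K$ with $\|A^{-1}\|<s$ that is globally convergent if and only if $W$ is mortal. A decision algorithm would contradict [9]. ∎

## 4. An Example for All Quadrature Rules

The following system carries a sign error around a ring, as does the Newton example in [3]. We use two variables at each position, so that the error survives both the predictor and the corrector.

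**Example 1.** For $N\ge3$ and $j\in\mathbb Z_N$, consider

$$q_j=\tfrac13\big(2|p_j|-|q_j|+2\big),\qquad p_{j+1}=\tfrac13\big(|p_j|+|q_j|+1\big). \tag{7}$$

In the variables $(p_j,q_j/\sqrt2)$, the matrix $S$ is, up to a permutation of its rows, block diagonal with blocks

$$\frac13\begin{pmatrix}\sqrt2&-1\\1&\sqrt2\end{pmatrix}.$$

Hence $\|S\|=1/\sqrt3$. We calculate in the variables of (7) and measure norms in the scaled variables.

Define $x^k$ and $\eta^k$ by the following values of $(p_{k+j},q_{k+j})$:

| | $j=0$ | $1\le j\le N-1$ |
|---|---|---|
| $x^k$ | $(1,0)$ | $(1-2^{1-j},\,1-2^{-j})$ |
| $\eta^k$ | $(1,2)$ | $(1-2^{1-j},\,1-2^{-j})$ |

Replace every zero entry by $-\theta$, where $0<\theta<2t_1$. Then $D(x^k)$ equals $-1$ at $q_k$ and $p_{k+1}$, while $Q(x^k,\eta^k)$ equals $-1$ only at $p_{k+1}$. All other diagonal entries are $1$. This holds for every rule in Section 2.

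Let $\theta\to0$. The vector $u$ in (2) tends to $\eta^k$ with its entry $q_k=2$ replaced by $-2$. The vector $u^+$ tends to $x^{k+1}$ with its entry $p_{k+1}=1$ replaced by $-1$. The linearized right-hand sides of (7) are given by

$$(\xi,\xi')\mapsto\tfrac13\big(2\xi-\xi'+2,\ \xi+\xi'+1\big),$$

and this map sends

$$(1,-2)\mapsto(2,0),\qquad(-1,0)\mapsto(0,0),\qquad(1-2^{1-j},1-2^{-j})\mapsto(1-2^{-j},1-2^{-j}).$$

In the limit, each stage therefore satisfies every equation except the one that closes the ring, where the defect is $2^{1-N}$. We also have $\ell\ge1$ and $R\le2\sqrt N$. The limiting cost is thus at most

$$(1+2\sqrt N)\,N\,2^{2-N}.$$

Taking $N$ large and then $\theta$ small gives pseudo-cycles of arbitrarily small cost.

**Theorem 2.** *For every quadrature rule with positive weights of sum 1 and nodes in $(0,1)$,*

$$\frac13\le s_*\le\frac1{\sqrt3}.$$

**Proof.** The lower bound follows from Lemma 1(d). Let $1/\sqrt3<s<1$. Apply Lemma 5(a) with $s_0=1/\sqrt3$, a pseudo-cycle from Example 1, and the $1\times1$ matrix $W=(1)$, which is not mortal. We obtain an AVE with $\|A^{-1}\|<s$ that is not globally convergent. ∎

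By Lemma 1(c), the solution is not even an accumulation point of the resulting nonconvergent orbit. Lemma 2 of [8] asserts the existence of an accumulation point solving (1) whenever all singular values of $A$ exceed 1. That assertion therefore fails, even when all singular values exceed $1.73$.

## 5. Conclusions

For every Gauss rule, including the three-point rule proposed in [8], the optimal bound on $\|A^{-1}\|$ lies between $1/3$ and $1/\sqrt3$. Below that bound, the method always terminates. On every larger norm class, global convergence has no computable necessary and sufficient condition, although it does have one for the Newton predictor alone.

The undecidability result concerns exact arithmetic, algebraic data and unrestricted dimension. It remains open to determine $s_*$ and to treat symmetric matrices. Rules with a node at an endpoint, such as Simpson's rule, are not covered here.
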